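# Cooperative distributionally robust optimization without the concavity projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers agents that solve a Wasserstein distributionally robust problem without sharing their samples. The algorithm of Cherukuri and Cortés for this task projects each agent's state onto a set where the Lagrangian is concave in the uncertainty. We ask whether this projection is needed. If concavity holds for multipliers above $q$, we show that keeping the multiplier nonnegative suffices whenever its optimal value exceeds $2q$. The factor two is sharp. Below it, even a quadratic loss can cause sustained oscillations from an open set of initial conditions. For losses quadratic in the uncertainty, we then remove the projection altogether by giving each agent a Riccati gain. The new dynamics needs no matrix inversion, eigenvalue computation or feasible initial point, and it converges whenever an optimizer exists. In particular, it reaches boundary optimizers, which the earlier convergence theorem excludes.

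## I. Introduction

In Wasserstein distributionally robust optimization (DRO), an adversary displaces the samples within a transport budget, and a multiplier $\lambda$ prices the displacement. Cherukuri and Cortés [1] solve this problem over a network by letting a copy of each sample climb the penalized loss while the agents agree on the decision and on $\lambda$. If $\lambda$ falls below the curvature of the loss, the copies can run away. Their algorithm prevents this by projecting onto a set where the penalized loss is concave. That set must be known in advance, and it can be a matrix inequality even for quadratic losses. However, copies that run away overspend the budget, and overspending raises $\lambda$. We study whether this feedback can do the work of the projection.

*Literature review:* Wasserstein DRO is developed in [2] and surveyed in [3]. Global guarantees for gradient ascent on the samples usually keep the multiplier above the curvature, either by fixing it [4] or by projection [1]. Recent alternatives use samplers [5] or optimization oracles [6], or establish convergence to local notions of saddle point [7]. Federated formulations with several data sources appear in [8].

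Quadratic losses admit a semidefinite reformulation [3], which reflects the hidden convexity of the trust-region problem [9]. First-order methods can solve a single problem of that type [10]. When the quadratic changes with the decision, online methods call a trust-region oracle [11] or shift by an extreme eigenvalue [12]. We know of no earlier global convergence result for the dynamics of [1] outside the region of concavity.

We borrow several tools. The dissipation inequality for the network is in the spirit of [1], [13]. Our first convergence proof verifies a Minty-type condition, as in [14], and we identify limits by Opial's argument [15]. The Riccati equation we use is familiar from recursive least squares and Newton-based extremum seeking [16], where it inverts a definite Hessian. Its storage function is an instance of the one for discounted learning in games [17]. Here the Hessian may be indefinite, and we have to show that the multiplier feedback keeps the gain from blowing up.

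*Statement of contributions:* Suppose that the penalized loss is concave for $\lambda\ge q$, and let $\lambda_*$ be the optimal multiplier.

Our first contribution shows that the constraint $\lambda\ge q$ can be relaxed to $\lambda\ge\underline\lambda$ whenever $\underline\lambda+\lambda_*>2q$ (Theorem V.1). The loss need not be convex or concave in the uncertainty. The threshold cannot be lowered (Proposition V.3).

Our second contribution is an instance in the quadratic class of [1] for which the projected dynamics converges, while the relaxed one oscillates forever (Theorem V.5).

Our third contribution is a dynamics with no projection at all, for every loss that is convex in the decision and quadratic in the uncertainty (Theorem VI.2). It exchanges the same variables as [1] and needs none of the interiority, strong concavity or min-max hypotheses used there. Its running averages, with the multiplier shifted by $O(1/t)$, are always feasible and are optimal up to $O(1/t)$ (Proposition VI.3).

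## II. Preliminaries

This section collects the notation and the standard facts used below.

*1) Notation and graphs:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $[n]=\{1,\dots,n\}$. The Laplacian $\mathsf L$ of a connected undirected weighted graph is positive semidefinite, and its kernel is spanned by $\mathbf 1$. The letter $C$ denotes a constant that may change from line to line.

*2) Convex duality:* Consider minimizing a convex function $\varphi(z)$ subject to $M_k(z)\succeq0$, where each $M_k$ is concave in the semidefinite order. If the problem is strictly feasible and its value $J$ is finite, there exist $Z_k\succeq0$ with $\varphi(z)-\sum_k\operatorname{tr}(Z_kM_k(z))\ge J$ for all $z$ [18, Section 5.9].

*3) Projected dynamics and limits:* For a closed convex set $\mathcal K$, let $\Pi_{\mathcal K}(y,v)$ be the projection of $v$ onto the tangent cone at $y$. It equals $v$ minus a normal vector and has norm at most $\|v\|$. Projecting a locally Lipschitz field gives unique Carathéodory solutions, which can be continued while they stay bounded [19].

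Barbalat's lemma states that a uniformly continuous function tends to zero if its integral over $[0,t]$ converges as $t\to\infty$. Helly's theorem states that a uniformly bounded sequence of functions with uniformly bounded variation has a pointwise convergent subsequence.

## III. Problem statement

Consider $n$ agents on a connected undirected graph. Agent $i$ holds the samples $\widehat\xi^k\in\mathbb R^m$, $k\in I_i$, where the nonempty sets $I_i$ partition $[N]$. Let $i(k)$ be the owner of index $k$. The loss $f:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is convex in its first argument and has a locally Lipschitz gradient. For $y=(x,\lambda)$ and a radius $\epsilon>0$, put
$$
g_k(y,\xi)=f(x,\xi)-\lambda\|\xi-\widehat\xi^k\|^2,\qquad F(y)=\epsilon^2\lambda+\frac1N\sum_k\sup_{\xi}g_k(y,\xi).
$$
Given a closed convex set $\mathcal X\subseteq\mathbb R^d$, the 2-Wasserstein DRO problem takes the form [1, Section III]
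$$
J=\min\{F(x,\lambda)\mid x\in\mathcal X,\ \lambda\ge0\}. \tag{1}
$$
We assume throughout that $J$ is finite and attained.

Agent $i$ keeps an estimate $y^i=(x^i,\lambda^i)$, a dual variable $\zeta^i\in\mathbb R^{d+1}$, and a copy $\xi^k$ of each of its samples. Bold letters denote stacked vectors, and $\mathbf L=\mathsf L\otimes I_{d+1}$. Define
$$
G(\mathbf y,\boldsymbol\xi)=\sum_{i=1}^n\Big(\frac{\epsilon^2}{n}\lambda^i+\frac1N\sum_{k\in I_i}g_k(y^i,\xi^k)\Big).
$$
For a single $y$, we abbreviate $G(\mathbf 1\otimes y,\boldsymbol\xi)$ to $G(y,\boldsymbol\xi)$, so that $F(y)=\sup_{\boldsymbol\xi}G(y,\boldsymbol\xi)$. For a closed convex set $\mathcal K\subseteq\mathbb R^{d+1}$, the dynamics of [1] reads
$$
\dot y^i=\Pi_{\mathcal K}\big(y^i,\,-\nabla_{y^i}G(\mathbf y,\boldsymbol\xi)-(\mathbf L\mathbf y+\mathbf L\boldsymbol\zeta)^i\big),\qquad \dot{\boldsymbol\zeta}=\mathbf L\mathbf y, \tag{2}
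$$
$$
\dot\xi^k=\tfrac1N\nabla_\xi g_k(y^{i(k)},\xi^k). \tag{3}
$$
We say that a trajectory *solves* (1) if all $y^i(t)$ converge to one and the same optimizer.

The convergence theorem of [1, Section VI] requires $g_k(y,\cdot)$ to be concave for every $y\in\mathcal K$. It also requires a min-max interchange and a saddle point in the interior of $\mathcal K$ at which the concavity is strong. One class treated there is
$$
f(x,\xi)=\xi^\top Q\xi+x^\top R\xi+\ell(x),\qquad Q\succ0, \tag{4}
$$
with $\mathcal K=\{\lambda\ge\lambda_{\max}(Q)\}$. Our goal is to determine when the agents can solve (1) without such a set.

## IV. A dissipation inequality for the network

This section isolates the property of (2) on which both convergence proofs rest. It uses only convexity of $G$ in $\mathbf y$ and the identity $F=\sup_{\boldsymbol\xi}G$. Call $\boldsymbol\xi_*$ a *dual point* for $\mathcal K$ if $G(y,\boldsymbol\xi_*)\ge J$ for all $y\in\mathcal K$.

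**Lemma IV.1** *(Dissipation for an arbitrary adversary):* Suppose that $\mathcal K$ contains all optimizers of (1) and has a dual point $\boldsymbol\xi_*$.

(i) For every optimizer $y_*$, the point $\boldsymbol\xi_*$ maximizes $G(y_*,\cdot)$, with value $J$.

(ii) There is $\boldsymbol\zeta_*$ such that $\Gamma(\mathbf y):=G(\mathbf y,\boldsymbol\xi_*)+\boldsymbol\zeta_*^\top\mathbf L\mathbf y-J$ is nonnegative on $\mathcal K^n$.

(iii) For an optimizer $y_*$, let $U=\frac12\|\mathbf y-\mathbf 1\otimes y_*\|^2+\frac12\|\boldsymbol\zeta-\boldsymbol\zeta_*\|^2$. Along (2), for any continuous input $\boldsymbol\xi(t)$,
$$
\dot U\le-\mathbf y^\top\mathbf L\mathbf y-\Gamma(\mathbf y)-\big[G(\mathbf y,\boldsymbol\xi)-G(\mathbf y,\boldsymbol\xi_*)\big]-\big[J-G(y_*,\boldsymbol\xi)\big]. \tag{5}
$$

(iv) Suppose that $U+D$ converges for every optimizer $y_*$, where $D(t)$ does not depend on $y_*$. Then $(y_*-y_*')^\top\sum_iy^i(t)$ converges for any two optimizers $y_*,y_*'$.

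*Proof.* Part (i) follows from $J\le G(y_*,\boldsymbol\xi_*)\le F(y_*)=J$.

For (ii), fix one optimizer, let $c_i=\nabla_{y^i}G(\mathbf 1\otimes y_*,\boldsymbol\xi_*)$, and let $\bar c$ be the mean of the $c_i$. Since $y_*$ minimizes $G(\cdot,\boldsymbol\xi_*)$ on $\mathcal K$, we have $\bar c^\top(y-y_*)\ge0$ there. By connectivity, we can solve $(\mathbf L\boldsymbol\zeta_*)^i=\bar c-c_i$ for all $i$. The convex function $\Gamma$ then vanishes at $\mathbf 1\otimes y_*$ and has gradient $\mathbf 1\otimes\bar c$ at that point. Hence $\Gamma\ge0$ on $\mathcal K^n$.

For (iii), the normal vectors contribute a nonpositive amount to $\dot U$, because $y_*\in\mathcal K$. Convexity gives
$$
\dot U\le G(y_*,\boldsymbol\xi)-G(\mathbf y,\boldsymbol\xi)-\mathbf y^\top\mathbf L\mathbf y-\boldsymbol\zeta_*^\top\mathbf L\mathbf y,
$$
which is (5). Part (iv) follows by subtracting the two functions $U+D$. ∎

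## V. Relaxing the bound on the multiplier

Here we keep the dynamics (2)–(3) and enlarge $\mathcal K$. Let $q\ge0$ be such that
$$
\xi\mapsto f(x,\xi)-q\|\xi\|^2\ \text{ is concave for every }x\in\mathcal X. \tag{6}
$$
We take $\mathcal K=\mathcal X\times[\underline\lambda,\infty)$ with $0\le\underline\lambda\le q$, and call $\underline\lambda$ the *floor*. The floor $q$ corresponds to [1]. The floor $0$ uses no information about curvature.

### A. Convergence above the threshold

The next proof shows that concavity at the optimizer compensates for an equal lack of concavity at the current state.

**Theorem V.1** *(Convergence with a relaxed floor):* Assume (6), and suppose that every optimizer of (1) satisfies
$$
\underline\lambda+\lambda_*>2q. \tag{7}
$$
Then every trajectory of (2)–(3) with $\mathbf y(0)\in\mathcal K^n$ is bounded and solves (1).

*Proof.* *Dual point.* Fix an optimizer $y_*$. Since $\lambda_*>q$, the function $G(y_*,\cdot)$ has a unique maximizer $\boldsymbol\xi_*$. For $y\in\mathcal K$ and small $\theta>0$, let $\boldsymbol\xi_\theta$ maximize $G(y_\theta,\cdot)$, where $y_\theta=(1-\theta)y_*+\theta y$. Uniform strong concavity gives $\boldsymbol\xi_\theta\to\boldsymbol\xi_*$ as $\theta\to0$. Moreover,
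$$
J\le G(y_\theta,\boldsymbol\xi_\theta)\le(1-\theta)J+\theta\,G(y,\boldsymbol\xi_\theta).
$$
Thus $G(y,\boldsymbol\xi_\theta)\ge J$, and in the limit $\boldsymbol\xi_*$ is a dual point.

*Lyapunov function.* Put $D=\frac12\|\boldsymbol\xi-\boldsymbol\xi_*\|^2$. By (6), whatever the sign of $\lambda-q$,
$$
g_k(y,\xi')\le g_k(y,\xi)+\nabla_\xi g_k(y,\xi)^\top(\xi'-\xi)-(\lambda-q)\|\xi'-\xi\|^2 .
$$
Applying this at the current state and at the optimizer yields, respectively,
$$
\dot D\le G(\mathbf y,\boldsymbol\xi)-G(\mathbf y,\boldsymbol\xi_*)-\tfrac2N(\underline\lambda-q)D,\qquad J-G(y_*,\boldsymbol\xi)\ge\tfrac2N(\lambda_*-q)D.
$$
By Lemma IV.1(i), the second inequality holds for every optimizer, with the same $\boldsymbol\xi_*$. Combining these with (5), we obtain
$$
\dot U+\dot D\le-\mathbf y^\top\mathbf L\mathbf y-\Gamma(\mathbf y)-\tfrac2N(\underline\lambda+\lambda_*-2q)D. \tag{8}
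$$
The trajectory is therefore bounded, and hence Lipschitz in time. Barbalat's lemma gives $\mathbf L\mathbf y\to0$, $\Gamma(\mathbf y)\to0$ and $\boldsymbol\xi\to\boldsymbol\xi_*$. A second application gives $\dot{\boldsymbol\xi}\to0$.

*Identification of the limit.* Every limit point of $\mathbf y$ thus has the form $\mathbf 1\otimes y_\circ$, with $G(y_\circ,\boldsymbol\xi_*)=J$ and $\nabla_{\boldsymbol\xi}G(y_\circ,\boldsymbol\xi_*)=0$. For $\theta\in[0,1]$, let $y_\theta=(1-\theta)y_*+\theta y_\circ$. If its multiplier $\lambda_\theta$ is at least $q$, then
$$
(1-\theta)G(y_*,\cdot)+\theta\,G(y_\circ,\cdot)
$$
is concave. This function is stationary at $\boldsymbol\xi_*$ with value $J$, and it majorizes $G(y_\theta,\cdot)$. Hence $y_\theta$ is an optimizer.

By (7), no optimizer has multiplier $q$. Continuity then forces $\lambda_\theta>q$ on all of $[0,1]$, so $y_\circ$ is an optimizer. If $y_\circ'$ comes from another limit point, Lemma IV.1(iv) gives $(y_\circ-y_\circ')^\top y_\circ=(y_\circ-y_\circ')^\top y_\circ'$. Thus $y_\circ=y_\circ'$. ∎

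Condition (7) can be ensured without solving (1).

**Corollary V.2** *(Small radii need no curvature bound):* With floor $0$, every trajectory of (2)–(3) solves (1) in each of the following cases.

(i) For every $x\in\mathcal X$, the map $\nabla_\xi f(x,\cdot)$ is $2q$-Lipschitz, with $q>0$, and $(6q\epsilon)^2<\frac1N\sum_k\|\nabla_\xi f(x,\widehat\xi^k)\|^2$.

(ii) The loss is (4), $q=\lambda_{\max}(Q)$, and $\epsilon^2<\operatorname{tr}(B^2\widehat\Sigma)$. Here $B=(2qI-Q)^{-1}Q$, and $\widehat\Sigma$ is the covariance of the empirical distribution.

*Proof.* Fix $x$, and let $\widehat\xi^k+w^k$ maximize $g_k((x,2q),\cdot)$. The convex function $F(x,\cdot)$ has derivative $\epsilon^2-\frac1N\sum_k\|w^k\|^2$ at $2q$. It suffices to show that this derivative is negative.

Stationarity reads $4qw^k=\nabla_\xi f(x,\widehat\xi^k+w^k)$. In case (i), it implies $6q\|w^k\|\ge\|\nabla_\xi f(x,\widehat\xi^k)\|$. In case (ii), it implies that $w^k-B\widehat\xi^k$ is independent of $k$, so $\frac1N\sum_k\|w^k\|^2\ge\operatorname{tr}(B^2\widehat\Sigma)$. ∎

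For scalar data, condition (ii) says that the radius is smaller than the standard deviation of the pooled samples.

### B. Sharpness of the threshold

**Proposition V.3** *(Convergence to a wrong decision below the threshold):* Fix any graph, any partition of $[N]$, and numbers $0\le\underline\lambda<q<\lambda_*<2q-\underline\lambda$. There is an instance with a smooth loss, convex in each argument and satisfying (6), whose unique optimizer is $(0,\lambda_*)$. With floor $\underline\lambda$, all $x^i(t)$ converge to $1$ from an open set of initial conditions.

*Proof.* Choose $\lambda_\circ>\underline\lambda$ and $\delta>0$ with $2\lambda_*+2\lambda_\circ+\delta<4q$. There is then a smooth function $\phi$ such that $\phi''$ takes values in $[0,2q]$ and has compact support in $(-1,1)$, and
$$
\phi'(-1)=-2\lambda_\circ-\delta,\qquad\phi'(1)=2\lambda_*.
$$
Take $\mathcal X=\mathbb R$, $m=2$, $\epsilon=1$, $\widehat\xi^k=(0,k)$ and
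$$
f(x,\xi)=\delta x(x+\xi_1-1)+\phi(\xi_1).
$$
For $\xi_*^k=(1,k)$, we have $G(y,\boldsymbol\xi_*)=\delta x^2+\phi(1)$. Also, $\boldsymbol\xi_*$ maximizes $G((0,\lambda),\cdot)$ if and only if $\lambda=\lambda_*$. Hence $(0,\lambda_*)$ is the unique optimizer.

Let $f_\circ$ be the loss obtained by replacing $\phi$ with its tangent line at $-1$. The same argument, with $\xi^k_\circ=(-1,k)$, shows that the unique optimizer for $f_\circ$ is $(1,\lambda_\circ)$. Theorem V.1 applies to $f_\circ$ with $\underline\lambda$ in place of $q$. By (8), balls centered at the corresponding point $(\mathbf 1\otimes(1,\lambda_\circ),\boldsymbol\zeta_\circ,\boldsymbol\xi_\circ)$ are forward invariant for $f_\circ$. On a small such ball, the vector fields for $f$ and $f_\circ$ coincide. ∎

**Remark V.4** *(The obstruction is not specific to (3)):* Consider any dynamics that is not given $q$ and accesses the loss only through its values and derivatives at the current points $(x^{i(k)},\xi^k)$. If the solution for $f_\circ$ is a stable equilibrium, then the same state is a stable and wrong equilibrium for $f$. No such dynamics can improve on (7) for general losses. •

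### C. Oscillations for quadratic losses

The preceding example hides the curvature from the agents. A quadratic loss cannot do so, and yet the relaxed dynamics can fail for it too.

**Theorem V.5** *(Sustained oscillations):* For every $N\ge2$, there is an instance of (4) with $n=d=m=1$, distinct samples and strongly convex $\ell$, such that:

(i) with floor $q$, every trajectory solves (1);

(ii) with floor $0$, the decision $x(t)$ has no limit for a set of initial conditions with nonempty interior. This set contains points with $\xi^k(0)=\widehat\xi^k$ for all $k$.

*Proof.* Take $\mathcal X=\mathbb R$, $\epsilon=1$, distinct samples with mean zero, and
$$
f(x,\xi)=q\xi^2+\frac{q}{\sqrt N}\,x(\xi-a)+\frac{\delta q}{N}x^2,\qquad 0<a<1,\quad q,\delta>0.
$$
An optimizer exists because $F$ is proper, lower semicontinuous and coercive on $\{\lambda\ge0\}$. At $\lambda=q$, the functions $g_k(y,\cdot)$ are affine with distinct slopes. Hence $F=+\infty$ for $\lambda\le q$, and (i) follows from Theorem V.1.

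For (ii), use the time $s=2qt/N$ and the variables
$$
w_k=\xi^k-\widehat\xi^k,\qquad v=\frac1N\sum_kw_k,\qquad u=\frac{x}{2\sqrt N},\qquad\mu=\frac\lambda q .
$$
Write $|w|^2=\frac1N\sum_kw_k^2$, $b=(\widehat\xi^k)_k$ and $\gamma=N/(2q^2)$. The dynamics becomes
$$
w'=(1-\mu)w+u\mathbf 1+b,\qquad u'=\tfrac14(a-v)-\delta u,\qquad \mu'=\Pi_{[0,\infty)}\big(\mu,\gamma(|w|^2-1)\big). \tag{9}
$$

*A reference cycle.* Consider the system
$$
v_0'=(1-\mu_0)v_0+u_0,\quad u_0'=\tfrac14(a-v_0),\quad |v_0|\le1,\quad\mu_0\ge0,\quad\mu_0(1-v_0^2)=0.
$$
We build solutions from *flights*, during which $\mu_0=0$, and *rests* at $v_0=\pm1$. A flight starting from $(v_0,u_0)=(\sigma,-\sigma)$, with $\sigma=\pm1$, is given by
$$
v_0(s)=a+(\sigma-a)e^{s/2}(1-s/2).
$$
It moves monotonically and reaches $-\sigma$ when $e^{s/2}(s/2-1)=(\sigma+a)/(\sigma-a)$. Its landing speed is $|\sigma-a|se^{s/2}/4$.

During a rest at $\sigma$, the multiplier $\mu_0=1+\sigma u_0$ starts at the landing speed and decreases at the rate $(1-\sigma a)/4$. When it vanishes, the next flight starts from $(\sigma,-\sigma)$. This defines a periodic solution, whose period we denote by $S$.

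As $a\uparrow1$, the landing speed at $+1$ tends to $e$. The rest at $+1$ therefore lasts $(4e+o(1))/(1-a)$, and the mean of $\mu_0$ over it tends to $e/2>1$. The other three phases last $O(\log\frac1{1-a})$ in total. Fix $a$ so that the integral of $\mu_0$ over the rest at $+1$ is at least $S+4$.

Let $u_*>0$ be the value of $u_0$ when $v_0$ crosses zero upward. For small $r>0$, consider the reference solutions with $v_0(0)=0$ and $|u_0(0)-u_*|\le r$. Each lands transversally at $+1$, rests there during an interval $\mathcal I$, and joins the cycle at $(1,-1)$. It then reaches $(0,u_*)$ at a time $S'$. Fix $r$ so that
$$
|S'-S|\le1,\qquad\int_{\mathcal I}\mu_0\,ds\ge S+3 \tag{10}
$$
for all these solutions. On $[0,S+2]$ they are uniformly bounded, and $\mu_0$ has uniformly bounded variation.

*Comparison with the reference.* For small $\rho>0$, choose the samples, $\delta$ and $q$ so that $|b|$, $\delta$ and $\gamma^{-1/2}$ are at most $\rho^2$. Let
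$$
\mathcal U=\{\,|w|<\rho,\ \ |u-u_*|<r,\ \ 0\le\mu<1\,\}.
$$
Compare a solution of (9) starting in $\mathcal U$ with the reference solution that has $u_0(0)=u(0)$. Put $w_0=v_0\mathbf 1$ and
$$
E=|w-w_0|^2+4(u-u_0)^2+\frac{\mu^2}{2\gamma}.
$$
In the inner product associated with $|\cdot|$,
$$
2\langle\mu w-\mu_0w_0,w-w_0\rangle=(\mu+\mu_0)|w-w_0|^2+(\mu-\mu_0)(|w|^2-v_0^2).
$$
The terms in $(u-u_0)(v-v_0)$ cancel in $E'$, and $\mu\mu'/\gamma=\mu(|w|^2-1)$. Therefore
$$
E'\le3E+C\rho^4+\mu(v_0^2-1)+\mu_0(|w|^2-v_0^2)\le3E+C\rho^4+\frac{\mu_0\mu'}{\gamma}.
$$
The last step uses $v_0^2\le1$, $\mu_0v_0^2=\mu_0$ and $\mu'\ge\gamma(|w|^2-1)$.

Let $\bar E(s)=\max_{[0,s]}E$. Integration by parts gives
$$
\frac1\gamma\int_0^s\mu_0\mu'\le\frac C\gamma\max_{[0,s]}\mu\le\frac12\bar E(s)+\frac C\gamma .
$$
Gronwall's inequality now yields $\bar E(S+2)=O(\rho^2)$, uniformly over $\mathcal U$.

*Return to $\mathcal U$.* Since $v_0$ crosses zero transversally at $S'$, there is $s_1=S'+O(\rho)$ with $v(s_1)=0$ and $u(s_1)=u_*+O(\rho)$. On an interval of fixed length ending at $s_1$, we have $|w|^2\le1/2$. There $\mu$, which is $O(\sqrt\gamma)$, decreases at rate at least $\gamma/2$ until it vanishes. Hence $\mu(s_1)=0$ for small $\rho$.

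Integrate $\mu v=v+u-v'$ over $\mathcal I$, where $v=1+O(\rho)$. Since $\mu\ge0$, (10) gives
$$
\int_0^{s_1}\mu\,ds\ge S+3-O(\rho)\ge s_1+1.
$$
The centered part $w^\perp=w-v\mathbf 1$ obeys $(w^\perp)'=(1-\mu)w^\perp+b$. Thus, for small $\rho$,
$$
|w(s_1)|=|w^\perp(s_1)|\le\rho/e+e^{S+2}\rho^2<\rho .
$$
The solution is back in $\mathcal U$ at time $s_1$, and the argument repeats indefinitely. Between returns, $u$ passes within $O(\rho)$ of both $-1$ and $1$, so $x$ has no limit. ∎

Multiplying the three equations by fixed positive gains does not help, since such gains can be absorbed into the coefficients of $f$.

## VI. Projection-free algorithm design and convergence analysis

Here we remove the projection for all losses of the form
$$
f(x,\xi)=\xi^\top Q(x)\xi+r(x)^\top\xi+\ell(x) \tag{11}
$$
that are convex in $x$, with $Q(x)$ symmetric. We take $\mathcal X=\mathbb R^d$ and put $H(y)=\lambda I-Q(x)$.

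We may assume that $\lambda_{\max}(Q(x))\ge0$ for all $x$. This holds if $f$ is convex in $\xi$. Otherwise, append to $\xi$ a coordinate on which $f$ does not depend, which leaves (1) unchanged. Since $F(y)=+\infty$ unless $H(y)\succeq0$, the constraint $\lambda\ge0$ is then implicit.

The design makes two changes to the dynamics. First, each agent adds to $I_i$ a set of $m$ *virtual* indices, for which
$$
\widehat\xi^k=0,\qquad g_k(y,\xi)=-\xi^\top H(y)\xi .
$$
These functions are convex in $y$, because $\xi^\top Q(x)\xi=\lim_{t\to\infty}t^{-2}f(x,t\xi)$. From now on $G$ includes them, with the same weight $1/N$. Their suprema vanish when $H(y)\succeq0$, so $F=\sup_{\boldsymbol\xi}G$ still holds. For every index we can write
$$
g_k(y,\xi)=-\xi^\top H(y)\xi+2b_k(y)^\top\xi+c_k(y).
$$

Second, each agent keeps a symmetric gain $A_i\in\mathbb R^{m\times m}$. The dynamics is
$$
\begin{aligned}
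\dot{\mathbf y}&=-\nabla_{\mathbf y}G(\mathbf y,\boldsymbol\xi)-\mathbf L\mathbf y-\mathbf L\boldsymbol\zeta, &\qquad \dot{\boldsymbol\zeta}&=\mathbf L\mathbf y,\\
\dot\xi^k&=\tfrac12A_i\nabla_\xi g_k(y^i,\xi^k)\quad(k\in I_i), &\qquad \dot A_i&=A_i-A_iH(y^i)A_i .
\end{aligned} \tag{12}
$$
Only $y^i$ and $\zeta^i$ are sent to neighbors. We require that $A_i(0)\succ0$ and that the virtual states of each agent start at a basis of $\mathbb R^m$. The identity matrix and the standard basis will do. All other initial values are arbitrary, and $\lambda^i(0)$ may be negative.

The virtual indices keep the gains from blowing up, as we show below. They also supply a dual point.

**Lemma VI.1** *(Existence of a dual point):* The enlarged function $G$ has a dual point for $\mathcal K=\mathbb R^{d+1}$.

*Proof.* Problem (1) amounts to minimizing $\epsilon^2\lambda+\frac1N\sum_{k\in[N]}s_k$ subject to
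$$
M_k(y,s):=\begin{pmatrix}H(y)&-b_k(y)\\-b_k(y)^\top&s_k-c_k(y)\end{pmatrix}\succeq0,\qquad k\in[N].
$$
The quadratic form of $M_k$ at $(\xi,1)$ is $s_k-g_k(y,\xi)$, which is concave in $(y,s)$. By homogeneity and continuity, $M_k$ is concave in the semidefinite order. Taking $\lambda$ and then $s$ large gives strict feasibility. Hence there are $Z_k\succeq0$ with
$$
\epsilon^2\lambda+\frac1N\sum_{k\in[N]}\big(s_k-\operatorname{tr}(Z_kM_k(y,s))\big)\ge J\quad\text{for all }(y,s).
$$
Since $s_k$ is free, the last diagonal entry of $Z_k$ equals one. Write its last column as $(\xi^k_*,1)$ and its upper left block as $\xi^k_*\xi_*^{k\top}+S_k$, where $S_k\succeq0$. The $k$th summand is then $g_k(y,\xi^k_*)-\operatorname{tr}(S_kH(y))$.

For each agent, write the sum of its matrices $S_k$ as $\sum_j\xi_*^j\xi_*^{j\top}$, with $j$ ranging over its $m$ virtual indices. The inequality becomes $G(y,\boldsymbol\xi_*)\ge J$. ∎

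**Theorem VI.2** *(Global convergence without projection):* Let $f$ be of the form (11). Every trajectory of (12), initialized as above, exists for all $t\ge0$, satisfies $A_i(t)\succ0$, and solves (1). If its limit $y_\circ$ satisfies $H(y_\circ)\succ0$, then $A_i\to H(y_\circ)^{-1}$ and each $\xi^k$ converges to the maximizer of $g_k(y_\circ,\cdot)$.

*Proof.* Let $[0,t_*)$ be the maximal interval of existence. We have $\dot A_i=B_iA_i+A_iB_i^\top$ with $B_i=\frac12(I-A_iH(y^i))$. Thus $A_i(t)$ is congruent to $A_i(0)$ and stays positive definite. For $k\in I_i$, the variables $T_i=A_i^{-1}$ and $p_k=T_i\xi^k$ satisfy
$$
\dot T_i=H(y^i)-T_i,\qquad\dot p_k=b_k(y^i)-p_k. \tag{13}
$$

*Lyapunov function.* Take $\boldsymbol\xi_*$ from Lemma VI.1. Put $\tilde\xi^k=\xi^k-\xi^k_*$ and
$$
D=\frac1N\sum_k\tilde\xi^{k\top}T_{i(k)}\tilde\xi^k\ge0 .
$$
Since $g_k$ is quadratic in $\xi$,
$$
\nabla_\xi g_k(y,\xi^k)^\top\tilde\xi^k+\tilde\xi^{k\top}H(y)\tilde\xi^k=g_k(y,\xi^k)-g_k(y,\xi_*^k),
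$$
whatever the signs of the eigenvalues of $H(y)$. It follows that
$$
\dot D=G(\mathbf y,\boldsymbol\xi)-G(\mathbf y,\boldsymbol\xi_*)-D.
$$
Adding (5) and using $G(y_*,\boldsymbol\xi)\le J$, we obtain, for every optimizer $y_*$,
$$
\dot U+\dot D\le-\mathbf y^\top\mathbf L\mathbf y-\Gamma(\mathbf y)-D. \tag{14}
$$
Consequently $\mathbf y$, $\boldsymbol\zeta$ and $D$ are bounded, and the three terms on the right are integrable. By (13), $T_i$ and $p_k$ are bounded and Lipschitz in time.

*Absence of finite escape.* Summing the equations for the multipliers gives
$$
\frac{d}{dt}\sum_i\lambda^i=\frac1N\sum_k\|\xi^k-\widehat\xi^k\|^2-\epsilon^2.
$$
Because the multipliers are bounded,
$$
\int_t^{t'}\|\boldsymbol\xi\|^2\le C(1+t'-t)\qquad\text{for }0\le t\le t'<t_*. \tag{15}
$$

Suppose that $t_*<\infty$. Then $T_i$ and $p_k$ have limits at $t_*$. If all $T_i(t_*)$ were invertible, the state would stay bounded and could be continued. Hence $T_i(t_*)z=0$ for some $i$ and some $z\ne0$, and so $\|T_i(t)z\|\le C(t_*-t)$.

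For the virtual indices of agent $i$, we have $p_k(t)=e^{-t}p_k(0)$, and the vectors $p_k(0)$ form a basis. Choose one with $z^\top p_k(0)\ne0$. Then
$$
e^{-t_*}|z^\top p_k(0)|\le|z^\top T_i(t)\xi^k(t)|\le C(t_*-t)\|\xi^k(t)\| .
$$
This makes $\|\xi^k\|^2$ nonintegrable near $t_*$, contradicting (15). Therefore $t_*=\infty$.

*Limiting trajectories.* The gradient $\nabla_{\mathbf y}G$ is quadratic in $\boldsymbol\xi$, so $\|\dot{\mathbf y}\|\le C(1+\|\boldsymbol\xi\|^2)$. By (15), $\mathbf y$ has uniformly bounded variation on unit intervals.

Given $t_j\to\infty$, Helly's theorem and a diagonal argument give a subsequence along which $\mathbf y(t_j+s)$ converges for every $s\in\mathbb R$. By the integrability in (14), the limit has the form $\mathbf 1\otimes h(s)$, with $G(h(s),\boldsymbol\xi_*)=J$, for almost every $s$. By (13) and dominated convergence,
$$
T_i(t_j+s)\to T^\infty(s):=\int_{-\infty}^se^{\tau-s}H(h(\tau))\,d\tau,
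$$
$$
p_k(t_j+s)\to p_k^\infty(s):=\int_{-\infty}^se^{\tau-s}b_k(h(\tau))\,d\tau .
$$
Clearly $T^\infty\succeq0$. Also, $\|p_k-T_{i(k)}\xi^k_*\|^2\le CD$, and $D$ is integrable. Thus $p_k^\infty=T^\infty\xi_*^k$ almost everywhere, and everywhere by continuity.

It follows that
$$
\boldsymbol\xi\mapsto\int_{-\infty}^se^{\tau-s}G(h(\tau),\boldsymbol\xi)\,d\tau
$$
is concave and stationary at $\boldsymbol\xi_*$, where it equals $J$. By Jensen's inequality, it majorizes $G(\bar h(s),\cdot)$, where
$$
\bar h(s)=\int_{-\infty}^se^{\tau-s}h(\tau)\,d\tau .
$$
Hence $\bar h(s)$ is an optimizer for every $s$.

*Uniqueness of the limit.* Let $h_1,h_2$ be two such limits. Put $y_*=\bar h_1(s_1)$ and $y_*'=\bar h_2(s_2)$ for arbitrary $s_1,s_2$. By (14) and Lemma IV.1(iv), the functions $(y_*-y_*')^\top h_1$ and $(y_*-y_*')^\top h_2$ equal the same constant almost everywhere. Averaging gives $(y_*-y'_*)^\top y_*=(y_*-y_*')^\top y_*'$, so $y_*=y_*'$.

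All functions $\bar h$ are therefore identically equal to one optimizer $y_\circ$. Since $h=\bar h+\bar h'$ almost everywhere, also $h=y_\circ$ almost everywhere. The sequence $t_j$ was arbitrary, so
$$
\int_{t-1}^t\|\mathbf y-\mathbf 1\otimes y_\circ\|^2\to0\qquad\text{as }t\to\infty .
$$

*Pointwise convergence.* Let $W=\frac12\|\mathbf y-\mathbf 1\otimes y_\circ\|^2+D$. By (14), the function $W+\frac12\|\boldsymbol\zeta-\boldsymbol\zeta_*\|^2$ is nonincreasing. Compare its values at $s\in[t-1,t]$ and at $t$, and average over $s$. Since $\boldsymbol\zeta$ is bounded and $\dot{\boldsymbol\zeta}=\mathbf L\mathbf y$ is square integrable,
$$
W(t)\le\int_{t-1}^tW+C\int_{t-1}^t\|\mathbf L\mathbf y\|\to0 .
$$
Thus every $y^i$ converges to $y_\circ$. Finally, (13) gives $T_i\to H(y_\circ)$ and $p_k\to b_k(y_\circ)$, which proves the last assertion. ∎

The estimates $y^i(t)$ may pass through points where the robust cost is infinite. The next result gives each agent a point of finite cost at every time.

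**Proposition VI.3** *(Feasibility and rate of the running averages):* Fix $\kappa>\max_i\|A_i(0)^{-1}\|$, and define
$$
\bar y^i(t)=\frac1t\int_0^ty^i\,d\tau+\Big(0,\frac\kappa t\Big).
$$
Along each trajectory of Theorem VI.2, there is $C$ such that, for all $t>0$,
$$
H(\bar y^i(t))\succ0,\qquad\|\mathbf L\bar{\mathbf y}(t)\|\le\frac Ct,\qquad\Big|\sup_{\boldsymbol\omega}G(\bar{\mathbf y}(t),\boldsymbol\omega)-J\Big|\le\frac Ct .
$$

*Proof.* Concavity of $H$ and (13) give
$$
tH(\bar y^i)\succeq\kappa I-T_i(0)+T_i(t)+\int_0^tT_i\succ0.
$$
Next, $t\mathbf L\bar{\mathbf y}=\boldsymbol\zeta(t)-\boldsymbol\zeta(0)$ is bounded. Together with $\Gamma(\bar{\mathbf y})\ge0$, this also shows that the supremum is at least $J-C/t$.

For the upper bound, fix $\boldsymbol\omega$. Put $\psi_k(\omega)=2p_k^\top\omega-\omega^\top T_{i(k)}\omega$ and
$$
\Delta(t)=\frac1N\sum_k\big(\psi_k(\omega^k)-\psi_k(\xi_*^k)\big).
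$$
Completing the square gives $\Delta\le D$. From (13), $\dot\Delta+\Delta=G(\mathbf y,\boldsymbol\omega)-G(\mathbf y,\boldsymbol\xi_*)$. Integrating and using convexity, we obtain
$$
tG(\bar{\mathbf y},\boldsymbol\omega)\le\int_0^tG(\mathbf y,\boldsymbol\xi_*)+D(t)+\int_0^tD+\kappa\epsilon^2-\Big[\Delta(0)+\frac\kappa N\sum_k\|\omega^k-\widehat\xi^k\|^2\Big].
$$
By the choice of $\kappa$, the bracket is bounded below uniformly in $\boldsymbol\omega$. The first integral equals $tJ+\int_0^t\Gamma-\boldsymbol\zeta_*^\top(\boldsymbol\zeta(t)-\boldsymbol\zeta(0))$. By (14), the right side is at most $tJ+C$. ∎

## VII. Losses covered by the projection-free algorithm

This section compares the scope of Theorem VI.2 with that of [1]. Besides (4), the theorem covers the following cases, in each of which the vector field (12) is polynomial.

*1) Least squares:* Let $f=(\theta^\top\xi-x_m)^2$ with $\theta=(-x_{1:m-1},1)$, and let $\varrho(x)$ be the root mean square residual on the samples. For $\lambda>\|\theta\|^2$,
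$$
F(x,\lambda)=\epsilon^2\lambda+\frac{\lambda\varrho^2}{\lambda-\|\theta\|^2}.
$$
The best multiplier is $\|\theta\|^2+\|\theta\|\varrho/\epsilon$. An optimizer therefore lies on the boundary of the concavity region exactly when it interpolates the data. The least-squares result of [1] requires an interior optimizer, while Theorem VI.2 covers both cases.

*2) Affine responses:* Losses $f=\|M(x)\xi+c(x)\|^2$, with $M$ and $c$ affine, include regression with several outputs and finite-horizon linear-quadratic control with affine disturbance feedback. Their concavity region is $\{\lambda\ge\|M(x)\|^2\}$. Projecting onto it requires solving a semidefinite program, which (12) avoids.

*3) Eigenvalue minimization:* Let all samples and $r$ vanish, and let $Q$ and $\ell$ be affine with $\lambda_{\max}(Q(x))\ge0$. Then (1) is the nonsmooth problem of minimizing $\ell(x)+\epsilon^2\lambda_{\max}(Q(x))$. Every optimizer is on the boundary, and (12) converges to one regardless of the multiplicity of the top eigenvalue.

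**Remark VII.1** *(Cost of a boundary optimizer):* If $H(y_\circ)$ is singular, the gains are finite at every time but unbounded as $t\to\infty$, since $A_i^{-1}\to H(y_\circ)$. A numerical implementation must account for the resulting stiffness. •

## VIII. Conclusions

We have examined whether cooperative DRO needs the projection that keeps its Lagrangian concave. For general smooth losses, a nonnegative multiplier suffices when its optimal value exceeds twice the concavity threshold, and this factor is sharp. For quadratic losses, simply relaxing the projection can produce sustained oscillations. A Riccati gain and $m$ virtual samples per agent restore global convergence with no projection, whenever the problem has a solution.

Several questions remain open. The oscillating instance has $\lambda_*$ close to $q$, and we do not know whether quadratic losses can oscillate at every ratio $\lambda_*/q$ between one and two. Theorem V.1 covers least squares over bounded decision sets, but not over $\mathbb R^d$. Finally, all our results are in continuous time, and it would be useful to find a discretization of (12) that preserves (14).
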